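# HIGHER-ORDER OPTIMALITY CONDITIONS FOR POLYNOMIAL VARIATIONAL INTEGRALS: MORREY'S QUASICONVEXITY IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integral of a function of the gradient, the complete higher-order condition for affine maps to be minimizers is quasiconvexity in the sense of Morrey. We prove that no algorithm decides this condition for polynomial integrands with integer coefficients on $N\times m$ matrices, where $N\ge49$ and $m\ge2$. This holds with a fixed bound on the degree, and even for integrands that satisfy the uniform Legendre–Hadamard condition. We also prove that the quasiconvex polynomials of degree at most 8 on $12\times2$ matrices do not form a semialgebraic set. Both results come from a polynomial family of integrands whose quasiconvexity detects the points of an integer lattice.

**Key words:** higher-order optimality conditions, quasiconvexity, null Lagrangian, undecidability.

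**2020 Mathematics Subject Classification:** 49J45, 49K10, 03D35.

## 1. Introduction

When the second derivative does not decide whether a stationary point is a minimizer, one turns to higher derivatives. Zadachyn [1] writes such conditions in $R^n$ as inequalities for explicit multilinear forms. For polynomials of a given degree on $R^n$ this programme can in principle be completed. By Tarski's theorem [2], local minimality is equivalent to a finite Boolean combination of polynomial inequalities in the derivatives, and an algorithm can check it.

The corresponding question for

$$f(u)=\int_\Omega F(\nabla u)\,dx,\qquad u:\Omega\subset R^m\to R^N, \tag{1.1}$$

goes back to Morrey [3]. Here $\Omega$ is a bounded Lipschitz domain and the boundary values are fixed. Every affine map is stationary. A uniformly small perturbation can have a gradient of order one, so the variations of all orders compete. The integrand is *quasiconvex* if their sum is nonnegative at every affine map. Equivalently, every affine map is a strong local minimizer, and then also a global one. The same condition characterizes sequential weak* lower semicontinuity of $f$ in $W^{1,\infty}$ [3, 4]. Finding a verifiable form of it is a long-standing problem [5].

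The second-order part of the condition is the Legendre–Hadamard inequality, which is algebraic. Šverák [6] showed by a quartic example that it is not sufficient. Kristensen [7] showed that no local condition characterizes quasiconvexity of smooth functions for $N\ge3$, $m\ge2$. This does not exclude a criterion for polynomials of bounded degree, since they are determined by their derivatives at one point. For polynomials, NP-hardness follows from the NP-hardness of convexity [8]. Undecidability is known for problems on differential equations [9], graph density inequalities [10] and Lyapunov stability [11]. We know of no earlier result that excludes an algorithm, or a semialgebraic criterion, for quasiconvexity of polynomials.

This paper excludes both. A semialgebraic criterion is impossible for degree 8 on $12\times2$ matrices (Corollary 2.1). An algorithm is impossible for some fixed degree when $N\ge49$ and $m\ge2$ (Theorem 2.2).

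The construction uses equations between minors to force a variation to consist of pure waves with frequency ratios $1:k_1:\dots:k_g$. One more component carries all positive harmonics of the first wave. It correlates with the other waves only when the $k_l$ are integers. The main work is to make this stable, with polynomial loss, for variations oscillating on arbitrarily many scales.

Three interacting plane waves were used by Šverák [6], and our product rule for waves is a quantitative form of the Murat–Tartar div–curl lemma [12]. The absorption of parameters by a convex term adapts an idea of [8]. The passage from real to integer zeros follows Richardson [13].

## 2. Higher-order optimality conditions

A *variation* is the gradient $\phi$ of a smooth $Z^m$-periodic map into $R^N$. Unless stated otherwise, periodic functions are integrated over the unit cube, and $\|\cdot\|$ is the norm of $L^2$ on it. For a polynomial $F$ put

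$$J_F(A,\phi)=\int F(A+\phi)-F(A)=\sum_{r\ge2}\frac1{r!}\int F^{(r)}(A)[\phi^r]. \tag{2.1}$$

Then $F$ is quasiconvex if and only if $J_F(A,\phi)\ge0$ for all matrices $A$ and all variations $\phi$ [4]. Until Theorem 2.2 we take $m=2$.

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $B_r(\xi)=\langle\xi\rangle^{2r+2}$. For integers $r\ge0$,

$$B_r(\eta)-B_r(\xi)-B_r^{(1)}(\xi)[\eta-\xi]\ \ge\ 4^{-r-2}\max(\langle\xi\rangle,\langle\eta\rangle)^{2r}|\eta-\xi|^2. \tag{2.2}$$

This follows from Taylor's formula. The Hessian is at least $2\langle\cdot\rangle^{2r}I$, and $\langle\cdot\rangle$ is at least half its maximum on one end quarter of the segment.

Fix $g\ge1$ and real parameters

$$k_0=1,\qquad k_1,\dots,k_g\ge1,\qquad s\ge10(k_1+\dots+k_g). \tag{2.3}$$

The letter $C$ denotes constants independent of $k$ and $s$. Regard a real $(4g+8)\times2$ matrix $X$ as a list of $2g+4$ complex rows

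$$Y=(\hat y,y),\quad V_l=(v_l,\hat v_l),\quad Z_l=(k_lz_l+\hat z_l,\,z_l),\quad W=(w,\hat w),\qquad 0\le l\le g .$$

Let $X^\circ$ be $X$ without the row $W$, and put $[a,b]=a_1b_2-a_2b_1$. Let $D^\circ(X^\circ)$ be the vector with components

$$\hat y,\quad \hat v_l,\quad \hat z_l,\quad z_l-[V_l,Y],\quad y-[\bar V_l,Z_l],\quad k_lv_l-[Z_l,\bar Y].$$

Let $D(X)$ consist of $D^\circ(X^\circ)$ and the two components

$$\hat w,\qquad sz_0-[W,\,sY-(s-1)Z_0]. \tag{2.4}$$

The bracket of two gradients of periodic functions has integral zero. Hence

$$\int D(A+\phi)=D(A). \tag{2.5}$$

When the hatted coordinates vanish, the equation $D^\circ=0$ reads

$$z_l=v_ly,\qquad y=\bar v_lz_l,\qquad v_l=z_l\bar y. \tag{2.6}$$

Thus the zero set of $D^\circ$ is $K=\{0\}\cup K_1$. On $K_1$ the hatted coordinates vanish, $|y|=|v_l|=1$ and $z_l=v_ly$.

**Lemma 2.1** *(error bound). For all $X^\circ$ we have $\operatorname{dist}(X^\circ,K)\le s^C|D^\circ(X^\circ)|$.*

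*Proof.* Put $\varepsilon=|D^\circ(X^\circ)|$. Fix $l$, omit this index, and let $M=\max(|v|,|y|,|z|)$. Let $C_0$ be a large absolute constant, and call $l$ large if $M>s^{C_0}\varepsilon$.

For large $l$, the two components of Cramer's identity

$$[V,Y]\bar Z=[\bar Z,Y]V+[V,\bar Z]Y$$

give $|z|^2=|v|^2+O(s\varepsilon M)$ and $|z|^2=|y|^2+O(s\varepsilon M)$. So all three moduli equal $M+O(s\varepsilon)$. From $z=vy+O(\varepsilon+\varepsilon^2)$ we obtain

$$|M-1|\le C(1+M)\,s\varepsilon/M .$$

Since $s\varepsilon/M$ is small, $1/2\le M\le2$. Therefore the three moduli equal $1+O(s\varepsilon)$ and lie in $[1/2,2]$, and $z=vy+O(\varepsilon)$.

If every $l$ is large, normalizing $y$ and the $v_l$ gives a point of $K_1$ within $s^C\varepsilon$ of $X^\circ$. If none is large, then $|X^\circ|\le s^C\varepsilon$. In the remaining case $1/2\le|y|\le s^{C_0}\varepsilon$, and again $|X^\circ|\le s^C\varepsilon$. □

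**Lemma 2.2** *(a quasiconvex penalty). There is a positive integer $L_1=L_1(g)$ such that $\Pi=2|D|^2|X^\circ|^2+s^{L_1}(1+|D|^2)^2$ satisfies*

$$J_\Pi(A,\phi)\ge|D(A)|^2\|\phi^\circ\|^2+\|D(A+\phi)-D(A)\|^2. \tag{2.7}$$

*Proof.* Put $X=A+\phi$, $c=D(A)$ and $\gamma=D(X)-c$. Both $\phi$ and $\gamma$ have mean zero. With real scalar products,

$$\begin{aligned}
J_{|D|^2|X^\circ|^2}&=|c|^2\|\phi^\circ\|^2+\int|\gamma|^2|X^\circ|^2+2\int(c\cdot\gamma)\,\phi^\circ\cdot(X^\circ+A^\circ)\\
&\ge\tfrac12|c|^2\|\phi^\circ\|^2-2\int|\gamma|^2|X^\circ+A^\circ|^2 .
\end{aligned}$$

Let $M=\max(\langle c\rangle,\langle c+\gamma\rangle)$. Lemma 2.1 gives $|X^\circ+A^\circ|\le s^CM$. By (2.2), $J_{(1+|D|^2)^2}\ge4^{-3}\int M^2|\gamma|^2$. It remains to take $L_1$ large. □

Two of the following proofs argue by contradiction. They use data depending on an index $n\to\infty$, which is suppressed, and a *base* $R=R_n\ge2$. A quantity $a$ is *moderate* if $|a|\le R^C$ for some $C$ independent of $n$. It is *negligible* if, for every $C$, $|a|\le R^{-C}$ for all large $n$. Moderate multiples and square roots of negligible quantities are negligible. An estimate valid for every sequence of choices is uniform, since one can make the worst choice for each $n$.

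All squares have sides parallel to the axes, and $\operatorname{av}_Q$ denotes the mean over $Q$. A measurable complex function $u$ on $R^2$ is a *$\delta$-wave at $x^0$ with direction $\nu\in R^2$* if

$$|u|\le1,\qquad u\nu=\nabla U+\rho,\qquad U\in H^1_{loc},\qquad \operatorname{av}_Q|\rho|^2\le\delta^2\ \text{ for all squares } Q\ni x^0 .$$

**Lemma 2.3** *(rigidity of interacting waves). There is an absolute constant $L_0$ with the following property. Let $R\ge2$, $k_0=1$ and $1\le k_1\le R$. For $l=0,1$ let $y,v_l,z_l$ be $R^{-L_0}$-waves at $x^0$ with directions $(0,1)$, $(1,0)$, $(k_l,1)$ that satisfy (2.6). Let $Q_0,Q_1,Q$ be squares containing $x^0$, with sides $\ell$, $2\ell$, and between $R^4\ell$ and $2R^4\ell$. Suppose that*

$$|\operatorname{av}_{Q_0}y|>\tfrac12\ge|\operatorname{av}_{Q_1}y| .$$

*Then $\operatorname{av}_Q|y|^2\ge1/2$, and $|\operatorname{av}_Q v_0^{\,j}\bar v_1|\le1/R$ for every integer $0\le j\le R$ with $|j-k_1|\ge1/R$.*

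*Proof.* Suppose the statement fails for each $L_0=n$. Take $R$ as the base, and translate and rescale so that $x^0=0$ and $\ell=1$. The errors $\rho$ have negligible $L^2$ norms on balls of moderate radius about $0$.

A *test function* is a sequence of smooth functions supported in such balls, whose derivatives of each order, including zero, have moderate suprema. Write $u\sim f$ if $\int_{R^2}(u-f)\psi$ is negligible for every test function $\psi$. We use the same language on the line. The relation may be differentiated, and multiplied by $e^{i\xi\cdot x}$ with moderate real $\xi$.

*Step 1: two rules.* Taking the curl shows that a wave satisfies

$$\nu_1\partial_2u-\nu_2\partial_1u\sim0. \tag{2.8}$$

Fix a bump function $\chi\ge0$ of integral one. If $|u|\le1$ and $\partial_2u\sim0$, then

$$u\sim u^*(x_1):=\int u(x_1,t)\chi(t)\,dt, \tag{2.9}$$

because $\psi-\chi(x_2)\int\psi(x_1,t)\,dt$ is the $x_2$-derivative of a test function. The same holds with the variables interchanged.

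Next let $u,\tilde u$ be waves with moderate directions $\nu,\tilde\nu$, where $|[\nu,\tilde\nu]|\ge1$. Let $f$ be a function of $\nu\cdot x$ with $|f|\le1$. We claim that

$$u\sim f\quad\Longrightarrow\quad u\tilde u\sim f\tilde u. \tag{2.10}$$

Write $(u-f)\nu=\nabla T+\rho$, so that $\nabla T\sim0$. Let $B$ be a moderate ball containing the support of $\psi$, and let $T_h$ be the mollification of $T$ at scale $h=R^{-C}$. Then $\nabla T_h$ is uniformly negligible on $B$. Also $\|T-T_h\|_{L^2(B)}$ is at most $h$ times a moderate quantity independent of $C$. Since $C$ is arbitrary, $T$ has negligible norm in $L^2(B)$ once its mean is subtracted. Up to negligible terms,

$$[\nu,\tilde\nu]\int\psi(u-f)\tilde u=\int\psi\,[\nabla T,\nabla\tilde U]=-\int T\,[\nabla\psi,\nabla\tilde U],$$

which proves (2.10).

The function $f$ is itself a wave. So if also $\tilde u\sim\tilde f$, where $\tilde f$ depends on $\tilde\nu\cdot x$ and $|\tilde f|\le1$, a second application gives $u\tilde u\sim f\tilde f$. Complex conjugates of waves are waves too.

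*Step 2: frequencies.* Fix $l$ and omit it. By Step 1, $v\sim v^*(x_1)$, $y\sim y^*(x_2)$ and $z\sim v^*y^*$. Apply (2.8) to $z$ and test with $\alpha(x_1)\beta(x_2)$. We find that

$$\int v^*\alpha'\int y^*\beta-k\int v^*\alpha\int y^*\beta'\quad\text{is negligible}. \tag{2.11}$$

Let $\alpha_0,\beta_0$ be translates of a fixed bump with values in $[0,1]$ and integral $0.9$, placed so that $\alpha_0(x_1)\beta_0(x_2)$ is supported in $Q_0$. Then $|\int y\alpha_0\beta_0|\ge0.31$. Hence $|\int y^*\beta_0|\ge1/4$ for large $n$. The number

$$\mu=-\int y^*\beta_0'\Big/\int y^*\beta_0$$

is bounded and independent of $l$. Taking $\beta=\beta_0$ in (2.11) gives $(v^*)'\sim k\mu v^*$.

If $v\sim0$, then $y=\bar vz\sim0$ by (2.10), which is false. After passing to a subsequence, some test function $\alpha$ therefore has $|\int v^*\alpha|\ge R^{-C}$. With this $\alpha$, (2.11) gives $(y^*)'\sim\mu y^*$.

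The function $H(t)=\int y^*(x_2)\beta_0(x_2-t)\,dx_2$ satisfies $|H|\le1$ and $|H(0)|\ge1/4$. Moreover, $H'-\mu H$ is negligible on moderate intervals. If $\operatorname{Re}\mu$ were not negligible, then $t=2/\operatorname{Re}\mu$ would be moderate along a subsequence. This would give $|H(t)|\ge e^2/4-o(1)>1$. So we may replace $\mu$ by $i\lambda$ with $\lambda$ real.

Both partial derivatives of $ve^{-ik\lambda x_1}$ and of $ye^{-i\lambda x_2}$ are now $\sim0$. By (2.9) and (2.10),

$$v\sim ae^{ik\lambda x_1},\qquad y\sim be^{i\lambda x_2},\qquad z\sim ab\,e^{i\lambda(kx_1+x_2)},$$

with constants $|a|\le1$ and $1/5\le|b|\le1$.

*Step 3: amplitudes.* Apply (2.10) to the last two equations in (2.6). It follows that $b(1-|a|^2)$ and $a(1-|b|^2)$ are negligible. Hence so are $1-|a|^2$ and $1-|b|^2$. Since $|v|\le1$,

$$|v-ae^{ik\lambda x_1}|^2\le1+|a|^2-2\operatorname{Re}(\bar ae^{-ik\lambda x_1}v)\sim0 .$$

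Thus $v-ae^{ik\lambda x_1}$ has negligible $L^2$ norm on moderate balls, and the same is true of $y-be^{i\lambda x_2}$.

Consequently $\operatorname{av}_Q|y|^2\to1$ and $|\operatorname{av}_{Q_1}y|=|\sin\lambda/\lambda|+o(1)$. The hypothesis on $Q_1$ forces $|\lambda|\ge1$. Up to a negligible term,

$$|\operatorname{av}_Qv_0^{\,j}\bar v_1|\le|\operatorname{av}_Qe^{i(j-k_1)\lambda x_1}|\le\frac2{|j-k_1|R^4}\le\frac1{2R}.$$

Both conclusions hold for large $n$, a contradiction. □

**Lemma 2.4** *(orthogonality without resonance). Let $X=A+\phi$, and let $\tilde X$ be a measurable periodic map into $K$ with coordinates $\tilde y,\tilde v_l,\tilde z_l$. Put $\theta=\int|\tilde y|^2$ and suppose that $|\int\tilde y|\le1/2$. If $R\ge\max(2,k_l)$ and the integer $0\le j\le R$ satisfies $|j-k_l|\ge1/R$, then*

$$\Big|\int\tilde v_0^{\,j}\,\overline{\tilde v_l}\Big|\le\frac{2\theta}R+CR^{2L_0}\|\tilde X-X^\circ\|^2, \tag{2.12}$$

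*with an absolute constant $C$.*

*Proof.* Call a point good if $\operatorname{av}_Q|\tilde X-X^\circ|^2\le R^{-2L_0}$ for all squares $Q$ containing it. By the Hardy–Littlewood maximal inequality, the other points of the unit square have measure at most the last term of (2.12). The rows of $X^\circ$ are gradients, so $\tilde y,\tilde v_l,\tilde z_l$ are $R^{-L_0}$-waves at every good point.

Almost every good point with $|\tilde y|=1$ lies in a maximal dyadic square $Q_0$ with $|\operatorname{av}_{Q_0}\tilde y|>1/2$. Its side is less than one, because $|\int\tilde y|\le1/2$. Let $Q_1$ be its parent, and let $Q$ be an ancestor whose side is larger by a factor in $[R^4,2R^4]$. Lemma 2.3 gives

$$\Big|\int_Q\tilde v_0^{\,j}\,\overline{\tilde v_l}\Big|\le\frac2R\int_Q|\tilde y|^2 .$$

If one of these squares $Q$ has side at least one, (2.12) follows by periodicity. Otherwise sum over the maximal ones in the unit square, which are disjoint. Outside them the integrand vanishes at almost every good point, and its modulus is at most one. □

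Now define

$$G=s^2\Big((2g-1)|y|^2-2\sum_{l=1}^g\operatorname{Re}(w\bar v_l)\Big)+|w|^2,\qquad \Phi_{k,s}=G+s^{L}\Pi. \tag{2.13}$$

For a positive integer $L$, $\Phi_{k,s}(X)$ is a polynomial in $(k,s,X)$ with integer coefficients and of degree 8 in $X$. The quadratic form $G$ satisfies

$$G\ge\tfrac12|w|^2-2gs^4|X^\circ|^2,\qquad G\ge-gs^2|X|^2,\qquad J_G(A,\phi)=\int G(\phi). \tag{2.14}$$

**Theorem 2.1** *(quasiconvexity detects lattice points). There is a positive integer $L=L(g)$ such that, under (2.3):*

*(a) if $k_1,\dots,k_g$ are all integers, then $\Phi_{k,s}$ is not quasiconvex;*

*(b) if some $k_l$ is at distance at least $1/s$ from the integers, then $\Phi_{k,s}$ is quasiconvex.*

*Proof.* Put $\tau=1-1/s$.

(a) Take $A=0$. Let $\phi$ have zero hatted coordinates and

$$y=e^{2\pi ix_2},\quad v_l=e^{2\pi ik_lx_1},\quad z_l=v_ly,\quad w=\frac{v_0}{1-\tau v_0}=\sum_{j\ge1}\tau^{j-1}v_0^{\,j}. \tag{2.15}$$

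Each row is the gradient of a smooth periodic function, and $D(\phi)=D(0)=0$. So $J_\Pi=0$. By Bernoulli's inequality and (2.3),

$$J_{\Phi_{k,s}}(0,\phi)=s^2\Big(2g-1-2\sum_{l=1}^g\tau^{k_l-1}\Big)+\frac1{1-\tau^2}\le-\frac45s^2+s<0 .$$

(b) Suppose that for each $L=n$ there are $k,s$ as in (b) and $A,\phi$ with $J_{\Phi_{k,s}}(A,\phi)<0$. Take $s$ as the base. Put $\sigma=\|\phi^\circ\|$ and $\gamma=D(A+\phi)-D(A)$, and let $\phi_w$ be the $w$-coordinate of $\phi$. By (2.7) and (2.14),

$$\int G(\phi)<0,\qquad \tfrac12\|\phi_w\|^2+s^n\big(|D(A)|^2\sigma^2+\|\gamma\|^2\big)<2gs^4\sigma^2. \tag{2.16}$$

Thus $\sigma>0$, and $D(A)$ and $\|\gamma\|/\sigma$ are negligible. The $\hat w$-coordinate of $\phi$ is a component of $\gamma$, so $\|\phi\|/\sigma$ is moderate.

Let $\omega$ be the $w$-coordinate of $A$. Define $A_0$ by taking for $A_0^\circ$ a point of $K$ nearest to $A^\circ$, and $(\omega,0)$ for the last row. By Lemma 2.1, $A-A_0$ is negligible. Put $X=A_0+\phi$. Since $D$ has degree two and moderate coefficients,

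$$|D(X)-D(A_0)-\gamma|\le s^C|A-A_0|\,|\phi| .$$

Hence $\|D(X)-D(A_0)\|/\sigma$ is negligible. Let $\tilde X$ be a measurable periodic choice of a point of $K$ nearest to $X^\circ$, and put $\rho=\tilde X-X^\circ$. As $D^\circ(A_0^\circ)=0$, Lemma 2.1 shows that $\|\rho\|/\sigma$ is negligible. After passing to a subsequence, one of two cases holds for all $n$.

*Case 1: $A_0^\circ\in K_1$.* Since $\sigma\le\operatorname{diam}K+\|\rho\|$, the number $\sigma$ is moderate and $\|\rho\|$ is negligible. Fix $l$. The means $m_y,m_v,m_z$ of $\tilde y,\tilde v_l,\tilde z_l$ then have moduli tending to one.

We have $\tilde X-\int\tilde X=\phi^\circ+\rho-\int\rho$. Brackets of rows of $\phi$ and of their conjugates integrate to zero. Integrating (2.6) therefore gives, up to negligible multiples of $\sigma^2$,

$$m_z=m_vm_y,\qquad m_y=\bar m_vm_z,\qquad m_v=m_z\bar m_y .$$

It follows that $1-|m_v|^2$, $1-|m_y|^2$ and $1-|m_z|^2$ are negligible multiples of $\sigma^2$. These numbers bound the variances of the three functions. So $\|\tilde X-\int\tilde X\|/\sigma$ is negligible. This contradicts $\|\phi^\circ\|=\sigma$.

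*Case 2: $A_0^\circ=0$.* Now $D(A_0)=0$ and $X^\circ=\phi^\circ$. Let $S$ be the part of the unit square where $\tilde X\ne0$, and put $\theta=|S|=\int|\tilde y|^2$. Since $\|\tilde X\|/\sigma\to1$ and $K$ has moderate diameter, $\theta>0$ and $\sigma^2/\theta$ is moderate. Thus $\varepsilon=\|D(X)\|/\sqrt\theta$ is negligible.

The subset $S_0\subset S$ where $|D(X)|\le\sqrt\varepsilon$ satisfies $|S\setminus S_0|\le\varepsilon\theta$. On $S_0$, Lemma 2.1 and (2.4) give

$$w\big(s\tilde y(1-\tau\tilde v_0)+\varepsilon_1\big)=s\tilde y\tilde v_0+\varepsilon_2$$

with uniformly negligible $\varepsilon_1,\varepsilon_2$. Since $s|1-\tau\tilde v_0|\ge1$, the function $w$ differs negligibly on $S_0$ from

$$\tilde w=\tilde v_0/(1-\tau\tilde v_0),\qquad |\tilde w|\le s .$$

From $\phi_w=w-\omega$ we get $|\omega|^2|S_0|\le2\|\phi_w\|^2+2\int_{S_0}|w|^2$. Hence $\omega$ is moderate.

In $\int\phi_w\bar v_l$, replace $v_l$ by $\tilde v_l$, discard $S\setminus S_0$, replace $w$ by $\tilde w$, and restore $S\setminus S_0$. By the preceding bounds and the Cauchy–Schwarz inequality, each step costs a negligible multiple of $\theta$. Up to such an error,

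$$\int\phi_w\bar v_l=\sum_{j\ge1}\tau^{j-1}I_{lj}-\omega I_{l0},\qquad I_{lj}=\int\tilde v_0^{\,j}\,\overline{\tilde v_l},\quad |I_{lj}|\le\theta. \tag{2.17}$$

Here $|\int\tilde y|\le\|\rho\|$ is negligible, so Lemma 2.4 applies with $R=s^C$ for every fixed $C\ge2$. It shows that $I_{lj}/\theta$ is negligible, uniformly over $0\le j\le s^2$ with $|j-k_l|\ge1/s$. This range includes $j=0$.

For each $l$ at most one integer $j$ has $|j-k_l|<1/s$. By hypothesis, for at least one $l$ there is none. The terms with $j>s^2$, summed over $1\le l\le g$, contribute at most $2gse^{-s}\theta\le\theta/10$. Therefore

$$\sum_{l=1}^g\operatorname{Re}\int\phi_w\bar v_l\le\Big(g-\frac9{10}+o(1)\Big)\theta,\qquad \int|y|^2=(1+o(1))\theta .$$

So $\int G(\phi)\ge s^2\theta\,(4/5-o(1))>0$, which contradicts (2.16). □

**Corollary 2.1** *(no algebraic criterion). The quasiconvex polynomials of degree at most 8 on $R^{12\times2}$ do not form a semialgebraic subset of the space of coefficients. This set is not definable in any o-minimal expansion of the real field.*

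*Proof.* Take $g=1$ and the polynomial curve $k\mapsto\Phi_{k,10k}$, $k\ge1$. The integrand is quasiconvex at every $k=3/2,5/2,\dots$ and at no integer. But a definable subset of the line is a finite union of points and intervals. □

**Lemma 2.5** *(absorbing parameters). Let $\Phi(p,X)$ be a polynomial with integer coefficients in $p\in R^{2r-1}$ and $X\in R^{N_0\times2}$, of degree at most 8 in $X$. One can compute a polynomial $F(\Xi)\ge|\Xi|^2$ on $R^{(r+N_0)\times2}$, with integer coefficients and degree bounded in terms of $\deg\Phi$, such that:*

*(a) if $\Phi(p,\cdot)$ is quasiconvex for every $p$, then $F-|\Xi|^2$ is quasiconvex;*

*(b) otherwise $F$ is not quasiconvex.*

*Proof.* Write $\Xi=(q,X)$, where $q=(p,t)$ fills the first $r$ rows. Put $\Psi=\langle q\rangle^{20}\Phi(p,X)$, and let $b$ bound its degree in $q$. From the coefficients compute an integer $C_1$ such that $|\Psi|$ and the norm of its Hessian are at most $C_1\langle q\rangle^b\langle X\rangle^8$. Set

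$$F=\Psi+(C_1+1)4^{b+10}\big(\langle q\rangle^{2b+2}+\langle\Xi\rangle^{18}\big).$$

Young's inequality gives $F\ge|\Xi|^2$.

(a) Consider a base point $(q_0,A)$ and a variation $(\zeta,\phi)$. Put $q=q_0+\zeta$, $X=A+\phi$, and

$$M_1=\max(\langle q_0\rangle,\langle q\rangle),\qquad M_2=\max(\langle A\rangle,\langle X\rangle).$$

Since $\int\zeta=0$,

$$J_\Psi=J_{\Psi(q_0,\cdot)}(A,\phi)+\int\big(\Psi(q,X)-\Psi(q_0,X)-\Psi_q(q_0,A)\zeta\big).$$

The first term is nonnegative. By Taylor's formula, the modulus of the last integrand is at most

$$C_1M_1^bM_2^8|\zeta|(|\zeta|+|\phi|)\le C_1M_1^{2b}|\zeta|^2+C_1M_2^{16}(|\zeta|^2+|\phi|^2).$$

Applying (2.2) to the two convex terms yields $J_F\ge\|\zeta\|^2+\|\phi\|^2$, which is (a).

(b) Let $J_{\Phi(p,\cdot)}(A,\phi)<0$. At the base point $(p,t,A)$, the variation $(0,\phi)$ gives

$$J_F=\langle q\rangle^{20}J_{\Phi(p,\cdot)}(A,\phi)+O(t^{18}).$$

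This is negative for large $t$. □

We use Matiyasevich's nine unknowns theorem in the following form [14]: there is a polynomial $P(a,k_1,\dots,k_9)$ with integer coefficients such that no algorithm decides, given a positive integer $a$, whether $P(a,\cdot)$ has a zero in positive integers.

**Theorem 2.2** *(undecidability). Let $N\ge49$ and $m\ge2$. An algorithm assigns to each $P\in Z[k_1,\dots,k_9]$ a polynomial $F_P(\Xi)\ge|\Xi|^2$ on $R^{N\times m}$, with integer coefficients and degree bounded in terms of $\deg P$, such that:*

*(a) if $P$ has no zero in positive integers, then $F_P-|\Xi|^2$ is quasiconvex;*

*(b) if $P$ has such a zero, then $F_P$ is not quasiconvex.*

*Consequently there is an integer $d$ such that no algorithm decides whether a polynomial on $R^{N\times m}$ with integer coefficients and degree at most $d$ is quasiconvex.*

*Proof.* Take $g=9$, so that $X$ has 44 real rows and $L,L_1$ are fixed integers. Let $\kappa=\max(1,\deg P)$, and let $H$ be the sum of the moduli of the coefficients of $P$. For $p\in R^9$ put

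$$k_l=1+p_l^2,\qquad s=(10+2\kappa H)(1+k_1+\dots+k_9)^\kappa,$$

$$\Phi(p,X)=\Phi_{k,s}(X)+4gs^2P(k)^2|X|^2 .$$

Condition (2.3) holds for every $p$. If $P$ has a zero in positive integers, Theorem 2.1(a) shows that $\Phi(p,\cdot)$ is not quasiconvex for the corresponding $p$.

Suppose that $P$ has no such zero, and fix $p$. If some $k_l$ is at distance at least $1/s$ from the integers, then $\Phi(p,\cdot)$ is quasiconvex by Theorem 2.1(b).

Otherwise $k$ is within $1/s$, in each coordinate, of a positive integer point $k^*$. Here $|P(k^*)|\ge1$, and $\sum_l|\partial_lP|\le s/2$ on the segment from $k$ to $k^*$. Hence $|P(k)|\ge1/2$. By (2.14), the quadratic form $G+4gs^2P(k)^2|X|^2$ is convex. Since $\Pi$ is quasiconvex, so is $\Phi(p,\cdot)$.

Lemma 2.5 with $r=5$ now gives $F_P$ on $R^{49\times2}$. For larger matrices, apply it to the upper left block and add the squares of the other entries. Assertion (a) persists by Fubini's theorem, and (b) persists with the same variation. The last assertion follows from the nine unknowns theorem. □

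**Corollary 2.2** *(limits of optimality tests). Consider polynomials with integer coefficients and degree at most $d$ on $R^{N\times m}$, with $N,m,d$ as in Theorem 2.2.*

*(a) Quasiconvexity remains undecidable among those that satisfy*

$$F^{(2)}(A)[(a\otimes b)^2]\ge2|a|^2|b|^2\quad\text{for all } A,a,b. \tag{2.18}$$

*(b) No algorithm decides whether all affine maps are strong local minimizers of (1.1), or whether (1.1) is sequentially weak\* lower semicontinuous in $W^{1,\infty}$.*

*(c) Any sufficient condition for quasiconvexity whose instances can be listed by an algorithm misses some $F$ for which $F-|\Xi|^2$ is quasiconvex.*

*Proof.* Condition (2.18) is decidable by Tarski's theorem, and it holds whenever $F-|\Xi|^2$ is quasiconvex [4]. If $F_P$ violates it, then $P$ has a zero. Otherwise an algorithm for the class in (a) would decide whether $P$ has one. This proves (a).

Both properties in (b) are equivalent to quasiconvexity. If (c) were false, we could list the instances and search for a zero of $P$ in parallel. Exactly one search would succeed, by finding either $F_P$ or a zero. This contradicts the nine unknowns theorem. □

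Two examples show what the individual orders in (2.1) can detect.

**Example 2.1.** For a quartic integrand, $J_F(A,t\phi)=a_2t^2+a_3t^3+a_4t^4$. Nonnegativity for all $t$ means $a_2,a_4\ge0$ and $a_3^2\le4a_2a_4$. This is the same kind of balance as the fourth-order condition of [1].

Take $F=|D^\circ|^2$, integer $k_l$, and the variation (2.15). Then

$$J_F(0,t\phi)=t^2(1-t)^2\sum_{l=0}^g(2+k_l^2),$$

so equality holds, as it does for the nonstrict minimum in [1, Example 2.1]. The form $G$ in (2.13) decides this borderline case, and its sign depends on the arithmetic of $k$.

**Example 2.2.** Let $g=1$. The set of $k\ge1$ for which $\Phi_{k,10k}$ satisfies the Legendre–Hadamard condition is semialgebraic and contains $3/2,5/2,\dots$. It therefore contains all large $k$. Along this half-line the second-order condition always holds, while the full condition fails at every integer.

## 3. Conclusion

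The search for a finite system of higher-order optimality conditions, which can be completed for polynomials in $R^n$, cannot be completed for polynomial variational integrals. Quasiconvexity has no semialgebraic description in degree 8 on $12\times2$ matrices. It is undecidable, in a fixed degree, on $N\times m$ matrices with $N\ge49$ and $m\ge2$.

The degree $d$ is not explicit, because the exponents in Lemma 2.3 and Theorem 2.1 are obtained by contradiction. The results do not cover quartic integrands, the $2\times2$ and $3\times3$ matrices of elasticity, or quasiconvexity at one prescribed matrix.
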